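\documentclass[a4paper]{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Om}{\overline{\Omega}}

\title{A Short Proof that Column Subset Selection through\\
Sparse Embeddings is Strong Rank Revealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Fakih and Grigori that
their algorithm SE-QRCS computes a strong rank-revealing QR factorization. We
complete the selected columns of $A$ to an invertible matrix $D$. All the
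conclusions follow from a bound on $\|D^{-1}A\|_2$, and this bound is obtained by
multiplying one norm for each stage of the algorithm. The constants match or
improve the original ones. They involve a parameter $\omega^*$ of the embedding,
whose announced order of magnitude we examine separately. We show that it cannot
hold without a restriction, and we prove it for wide matrices in the range for
which it was originally derived.
\end{abstract}

\section{Introduction}

We are concerned with choosing $k$ columns of a wide matrix
$A\in\mathbb{R}^{d\times n}$, $d\le n$, from which all its singular values can be
estimated. A choice of columns is recorded in a partial QR factorization
\begin{equation}\label{eq:qr}
A\Pi=QR=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},
\end{equation}
with $\Pi$ a permutation, $Q$ orthogonal of order $d$, and $R_{11}$ upper
triangular of order $k$. The guarantees of interest are
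\begin{equation}\label{eq:goal}
1\le\frac{\sigma_i(A)}{\sigma_i(R_{11})},\
\frac{\sigma_j(R_{22})}{\sigma_{k+j}(A)}\le\rho_1,
\qquad \|R_{11}^{-1}R_{12}\|_2\le\rho_2,
\end{equation}
for $1\le i\le k$ and $1\le j\le d-k$. The strong rank-revealing QR factorization
(sRRQR) of Gu and Eisenstat \cite{GE}, run with a parameter $f>1$, achieves them
with $\rho_1=\rho_2=\sqrt{1+f^2k(n-k)}$.

Several methods avoid pivoting on the whole of $A$. Tournament pivoting
\cite{DGGX} selects columns within blocks and then selects again among the
winners. Randomized sRRQR \cite{GX} pivots on a sketch with fewer rows, and its
analysis rests on the preservation of ratios of volumes. The algorithm SE-QRCS of
Fakih and Grigori \cite{FG} uses a sketch with fewer columns, $B=A\Omega^T$,
where $\Omega\in\mathbb{R}^{\ell\times n}$ is an $\epsilon$-embedding with $s$
nonzeros per column. A first sRRQR picks $k'\ge k$ columns of $B$. These are
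combinations of $p$ columns of $A$, among which a second sRRQR picks the final
$k$. The main result of that work, \cite[Theorem 4.4]{FG}, is that
\eqref{eq:goal} holds with
\begin{equation}\label{eq:FG}
\rho_1=\sqrt{1+2\rho^2},\qquad \rho_2=\rho,\qquad
\rho^2=\frac{2\omega^*}{1-\epsilon}
\bigl(1+f^2k(p-k)\bigr)\bigl(1+f^2k'(\ell-k')\bigr),
\end{equation}
where $\omega^*$ bounds the squared norm of the part of $\Omega$ that acts on
these $p$ columns. The proof in \cite{FG}, the only one we know of, adapts the
analysis of tournament pivoting. It derives a block formula for the sketch of the
discarded columns in terms of both factorizations, substitutes it into separate
estimates for $R_{22}$ and $R_{11}^{-1}R_{12}$, and recombines the resulting six
terms.

In this paper, we prove the theorem without any formula for the discarded
columns. We complete the pivot columns of $A$ and of $B$ to invertible matrices
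$D$ and $D_B$. The two selections are then joined by submultiplicativity,
\[
\sqrt{1-\epsilon}\,\|D^{-1}A\|_2\le\|D^{-1}B\|_2
\le\|D^{-1}D_B\|_2\,\|D_B^{-1}B\|_2 .
\]
Each factor on the right is bounded in a few lines. The outcome is
$\|D^{-1}A\|_2\le\rho$, which yields all the upper bounds in \eqref{eq:goal}.
Table \ref{tab} compares the constants.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\sigma_i(A)/\sigma_i(R_{11})$ & $\sigma_j(R_{22})/\sigma_{k+j}(A)$
 & $\|R_{11}^{-1}R_{12}\|_2$\\ \hline
\cite[Theorem 4.4]{FG} & $\sqrt{1+2\rho^2}$ & $\sqrt{1+2\rho^2}$ & $\rho$\\ \hline
Theorem \ref{thm:main} & $\rho$ & $\sqrt2\,\rho$ & $\rho$\\ \hline
\end{tabular}
\caption{Upper bounds for SE-QRCS, with $\rho$ as in \eqref{eq:FG}.}
\label{tab}
\end{table}

Some ingredients are known, and we reprove them. Lemma \ref{lem:one} restates the
columnwise form of the sRRQR condition \cite[Corollary 2.3]{DGGX}. The block
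matrix in \eqref{eq:W} and a comparison of the smallest singular values of the
two pivot blocks occur in the proof of \cite[Lemma 4.3]{FG}, which follows
\cite{DGGX}. The identity that we use for the singular values of $R_{22}$ comes
from the proof of \cite[Theorem 3.2]{GE}. Similar in spirit, although not used
here, are the regularization behind ridge leverage scores \cite{CMM} and the
composition of spectral spanners \cite{IMOR}. Our contribution is to compare the
two selections through $D^{-1}D_B$, in Lemma \ref{lem:two}.

The statement in \cite{FG} also carries the estimate
$\omega^*=O(\sqrt{s}\,p/\ell)$. This clause needs a qualification: with such a
value, \eqref{eq:goal}--\eqref{eq:FG} can be false when $p\ll\ell$
(Remark \ref{rem:false}). The estimate originates from maximum load bounds that
have the corresponding order when $sp\ge c\,\ell\log\ell$ for a constant $c>0$.
In that range, and for sufficiently wide $A$, we show that with high probability
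one may even use a value $O(p/\ell)$ (Theorem \ref{thm:omega}).

Section \ref{sec:prelim} fixes notation and Section \ref{sec:alg} recalls the
algorithm. Section \ref{sec:proof} proves the main theorem. The size of
$\omega^*$ is treated afterwards, in Section \ref{sec:omega}.

\section{Preliminaries}\label{sec:prelim}

We collect here the definitions and the two matrix inequalities on which the
proof relies.

\subsection{Notations}
Singular values are listed in nonincreasing order, $e_i$ is the $i$-th coordinate
vector, and $\log$ is the natural logarithm. Bounds on ratios of singular values
are read with denominators cleared, so zero singular values are allowed. Blocks
may be empty. For matrices of compatible sizes,
\begin{equation}\label{eq:facts}
\sigma_i(XY)\le\sigma_i(X)\|Y\|_2,\qquad
\bigl\|\begin{pmatrix}X&Y\end{pmatrix}\bigr\|_2^2\le\|X\|_2^2+\|Y\|_2^2 .
\end{equation}
The first inequality follows from the min-max principle, and the second is the
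triangle inequality for $XX^T+YY^T$.

\subsection{Strong Rank Revealing QR Factorization}
The only property of the algorithm of Gu and Eisenstat that we need is its
stopping criterion \cite[Algorithm 4]{GE}.

\begin{definition}
A factorization of the form \eqref{eq:qr} of $M\in\mathbb{R}^{d\times m}$ is an
sRRQR of rank $k$ with parameter $f>1$ if $R_{11}$ is invertible and
\begin{equation}\label{eq:GE}
(R_{11}^{-1}R_{12})_{ij}^2+\|e_i^TR_{11}^{-1}\|_2^2\,\|R_{22}e_j\|_2^2\le f^2
\qquad(1\le i\le k,\ 1\le j\le m-k).
\end{equation}
\end{definition}

\subsection{Subspace Embedding}
\begin{definition}
Let $0<\epsilon<1$. A matrix $\Omega\in\mathbb{R}^{\ell\times n}$ is an
$\epsilon$-embedding of a subspace $\mathcal W\subseteq\mathbb{R}^n$ if
\begin{equation}\label{eq:embed}
(1-\epsilon)\|x\|_2^2\le\|\Omega x\|_2^2\le(1+\epsilon)\|x\|_2^2
\qquad\text{for all }x\in\mathcal W .
\end{equation}
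\end{definition}
An oblivious embedding is a random $\Omega$ that has this property, for each
fixed $\mathcal W$ of a given dimension, with probability at least $1-\delta$.
Our proof of the main theorem applies to every realization that satisfies the
lower bound in \eqref{eq:embed} on $\range(A^T)$.

\section{The SE-QRCS factorization}\label{sec:alg}

Let $1\le k\le k'\le\rank(A)$ and $f>1$, and let $\Omega$ be an
$\epsilon$-embedding of $\range(A^T)$. The algorithm of \cite{FG} has three
steps.
\begin{enumerate}
\item Compute an sRRQR of rank $k'$ of $B=A\Omega^T$. Let $J$ be the list of the
$k'$ pivot indices and $B_1=B_{:,J}$.
\item Let $S$ list the $p$ indices $j$ such that $\Omega_{ij}\ne0$ for some
$i\in J$. Compute an sRRQR of rank $k$ of $\tilde A_1=A_{:,S}$, with orthogonal
factor $Q$ and leading block $R_{11}$.
\item Append the remaining columns of $A$ to the permuted $\tilde A_1$. This
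gives a factorization \eqref{eq:qr} of $A$ with the same $Q$ and $R_{11}$.
\end{enumerate}
By the definition of $S$,
\begin{equation}\label{eq:link}
B_1=\tilde A_1\Om_{11},\qquad\text{where }\Om_{11}=(\Omega_{J,S})^T
\in\mathbb{R}^{p\times k'} .
\end{equation}
Both sRRQR factorizations exist, since $\rank(B)=\rank(A)$ by \eqref{eq:embed}
and $\rank(\tilde A_1)\ge k'$ by \eqref{eq:link}. We abbreviate
\[
\tilde q=1+f^2k(p-k),\qquad q_B=1+f^2k'(\ell-k'),
\]
and let $\omega^*$ be any number such that
\begin{equation}\label{eq:omega}
\|\Om_{11}^Tx\|_2^2\le\omega^*\|x\|_2^2
\qquad\text{for all }x\in\range(\tilde A_1^T).
\end{equation}

\begin{remark}
In \cite[Remark 4.2]{FG}, $\omega^*$ is an upper bound for
$\|\Omega_{:,S}\|_1\|\Omega_{:,S}\|_\infty$. This product is at least
$\|\Omega_{:,S}\|_2^2\ge\|\Om_{11}\|_2^2$, so \eqref{eq:omega} holds. It also
holds for the alternative mentioned there, $\omega^*=1+\epsilon$ when
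$\Omega_{:,S}$ is an $\epsilon$-embedding of $\range(\tilde A_1^T)$.
\end{remark}

\section{Strong Rank Revealing Properties of SE-QRCS}\label{sec:proof}

Consider a factorization of the form \eqref{eq:qr} of a matrix
$M\in\mathbb{R}^{d\times m}$, with $\tau=\sigma_k(R_{11})>0$. We define its
\emph{completed pivot matrix} as
\[
D=Q\begin{pmatrix}R_{11}&0\\0&\tau I\end{pmatrix}\in\mathbb{R}^{d\times d}.
\]
It consists of the $k$ pivot columns, followed by $\tau$ times an orthonormal
basis of their orthogonal complement. Its singular values are those of $R_{11}$
followed by $d-k$ copies of $\tau$. In particular $\|D^{-1}\|_2=1/\tau$. Moreover,
\begin{equation}\label{eq:W}
D^{-1}M\Pi=\begin{pmatrix}I&R_{11}^{-1}R_{12}\\0&R_{22}/\tau\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:one}
For an sRRQR of rank $k$, every column of $D^{-1}M$ has squared norm at most
$f^2k$, and $\|D^{-1}M\|_2^2\le1+f^2k(m-k)$.
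\end{lemma}
\begin{proof}
Sum \eqref{eq:GE} over $i$ and use $\|R_{11}^{-1}\|_F\ge1/\tau$. This shows that
each of the last $m-k$ columns of \eqref{eq:W} has squared norm at most $f^2k$.
The first $k$ columns are orthonormal, and \eqref{eq:facts} gives the norm bound.
\end{proof}

From now on, $D$ and $\tau$ belong to the factorization of $A$ computed by
SE-QRCS. They depend only on $Q$ and $R_{11}$, so they also belong to the sRRQR
of $\tilde A_1$. We write $D_B$ and $\tau_B$ for those of the sRRQR of $B$.
Lemma \ref{lem:one} gives
\begin{equation}\label{eq:stages}
\|D^{-1}\tilde A_1\|_2^2\le\tilde q,\qquad\|D_B^{-1}B\|_2^2\le q_B .
\end{equation}

\begin{lemma}\label{lem:two}
We have $(1-\epsilon)\|D^{-1}A\|_2^2\le2q_B\|D^{-1}B_1\|_2^2$.
\end{lemma}
\begin{proof}
Since $k'\ge k$, we have $\sigma_{k'}(D)=\tau$. Writing $B_1=D(D^{-1}B_1)$, we get
\[
\tau_B=\sigma_{k'}(B_1)\le\tau\,\|D^{-1}B_1\|_2 .
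\]
Now $D_B=\begin{pmatrix}B_1&\tau_BU\end{pmatrix}$, where $U$ has orthonormal
columns, and so
\[
\|D^{-1}D_B\|_2^2\le\|D^{-1}B_1\|_2^2+\tau_B^2/\tau^2\le2\|D^{-1}B_1\|_2^2 .
\]
Applying \eqref{eq:embed} to the vectors $(D^{-1}A)^Ty$ and using
\eqref{eq:stages}, we conclude that
\[
(1-\epsilon)\|D^{-1}A\|_2^2\le\|D^{-1}B\|_2^2
\le\|D^{-1}D_B\|_2^2\,\|D_B^{-1}B\|_2^2\le2q_B\|D^{-1}B_1\|_2^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega$ be an $\epsilon$-embedding of $\range(A^T)$, let $\omega^*$ satisfy
\eqref{eq:omega}, and put $\rho=\sqrt{2\omega^*\tilde q\,q_B/(1-\epsilon)}$. The
factorization computed by SE-QRCS satisfies
\begin{equation}\label{eq:result}
1\le\frac{\sigma_i(A)}{\sigma_i(R_{11})}\le\rho,\qquad
1\le\frac{\sigma_j(R_{22})}{\sigma_{k+j}(A)}\le\sqrt2\,\rho,\qquad
\|R_{11}^{-1}R_{12}\|_2\le\rho
\end{equation}
for $1\le i\le k$ and $1\le j\le d-k$. In particular, \eqref{eq:goal} holds with
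the constants \eqref{eq:FG}.
\end{theorem}
\begin{proof}
The lower bounds hold for any permutation, because $R_{11}$ is a submatrix of $R$
and $R-\diag(0,R_{22})$ has rank at most $k$.

By \eqref{eq:link}, \eqref{eq:omega} and \eqref{eq:stages},
\begin{equation}\label{eq:only}
\|D^{-1}B_1\|_2^2=\|D^{-1}\tilde A_1\Om_{11}\|_2^2\le\omega^*\tilde q .
\end{equation}
Lemma \ref{lem:two} now gives $\|D^{-1}A\|_2\le\rho$. Hence
$\sigma_i(A)\le\rho\,\sigma_i(D)=\rho\,\sigma_i(R_{11})$ for $i\le k$. With
$T=R_{11}^{-1}R_{12}$, the two block rows of \eqref{eq:W} for $M=A$ give
\[
1+\|T\|_2^2\le\rho^2,\qquad\|R_{22}\|_2\le\rho\tau=\sigma_k(\rho R_{11}).
\]
The first inequality bounds $T$. By the second, $\sigma_j(R_{22})$ is the
$(k+j)$-th singular value of
\[
\begin{pmatrix}\rho R_{11}&0\\0&R_{22}\end{pmatrix}
=R\begin{pmatrix}\rho I&-T\\0&I\end{pmatrix}.
\]
The last factor has squared norm at most $\rho^2+(1+\|T\|_2^2)\le2\rho^2$ by
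\eqref{eq:facts}. Therefore $\sigma_j(R_{22})\le\sqrt2\,\rho\,\sigma_{k+j}(A)$.
\end{proof}

The distribution of $\Omega$ played no role, so the theorem covers non-oblivious
embeddings as well.

\subsection{The size of $\omega^*$ for oblivious sparse embeddings}
\label{sec:omega}

As in \cite{FG}, let $\Omega$ now be given by either standard OSNAP construction
\cite{KN,NN}. Each column independently receives $s$ nonzero positions. These
form a uniformly random $s$-subset of the rows, or consist of one uniformly
random row from each of $s$ blocks of $\ell/s$ rows. The nonzero entries are
$\pm1/\sqrt s$, with independent uniform signs. The case $s=1$ is CountSketch.

We use two standard tail bounds. A binomial variable $X$ with mean $\mu$
satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pr[X\ge2\mu]\le e^{-\mu/3},\qquad\Pr[X\le\mu/2]\le e^{-\mu/8}.
\end{equation}
Next, let $g$ be a vector of independent uniform signs, $L$ a fixed matrix,
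$\Sigma=L^TL$ and $t>0$. By \cite{HKZ}, $\|Lg\|_2^2$ exceeds
$\tr\Sigma+2\sqrt{t\tr(\Sigma^2)}+2t\|\Sigma\|_2$ with probability at most
$e^{-t}$. Since $\tr(\Sigma^2)\le\|L\|_F^2\|L\|_2^2$, it follows that
\begin{equation}\label{eq:hkz}
\Pr\bigl[\|Lg\|_2^2>2\|L\|_F^2+3t\|L\|_2^2\bigr]\le e^{-t}.
\end{equation}

\begin{remark}\label{rem:false}
The bounds \eqref{eq:goal}--\eqref{eq:FG} do not always hold with
$\omega^*=O(\sqrt s\,p/\ell)$. Take $d=k=k'=s=1$, $A=(1,\dots,1)$ and
$n=\ell^{3/2}$, and let $\ell\to\infty$ through perfect squares with $f$ and
$\epsilon$ fixed. The variable $\|\Omega A^T\|_2^2/n$ has mean $1$ and variance
at most $2/\ell$. By Chebyshev's inequality and \eqref{eq:chernoff}, with
probability tending to one $\Omega$ is an $\epsilon$-embedding of $\range(A^T)$
and has at most $2\sqrt\ell$ nonzeros in every row. Then $p\le2\sqrt\ell$, and
$\omega^*=O(p/\ell)$ would give $\rho_2^2=O(p^2)=O(n^{2/3})$. However,
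$\|R_{11}^{-1}R_{12}\|_2^2=n-1$ whichever column is selected.
\end{remark}

The estimate in \cite[Remark 4.2]{FG} treats the $sp$ nonzeros of $\Omega_{:,S}$
as balls thrown uniformly into $\ell$ bins, for which the maximum load is
$O(sp/\ell)$ when $sp\ge c\,\ell\log\ell$. But $S$ depends on $\Omega$. For
$s=1$, all $p$ nonzeros lie in the $k'$ rows $J$, so that
$\|\Om_{11}\|_2^2\ge p/k'$. A bound on this norm therefore cannot give the
announced order, even in that range. We recover it from the random signs, using
the fact that $\omega^*$ enters the proof of Theorem \ref{thm:main} only through
\eqref{eq:only}.

We assume that step 2 of the algorithm is deterministic, in the sense that its
output is a function of $A$, $J$ and the positions of the nonzeros of $\Omega$.

\begin{theorem}\label{thm:omega}
Let $\Omega$ be an OSNAP matrix as above, with $\ell\ge3$, that is an
$\epsilon$-embedding of $\range(A^T)$ with probability at least $1-\delta$. Put
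$\kappa=\max(k',\ell/s)$ and assume $n\ge32\kappa\log\ell$. With probability at
least $1-\delta-3/\ell$, the bounds \eqref{eq:result} hold with $\omega^*$
replaced by
\[
\omega_0=\frac{128\,\kappa\log\ell}{\ell}.
\]
On the same event, if $sp\ge c\,\ell\log\ell$, then
$\omega_0\le\max(16,128/c)\,p/\ell=O(\sqrt s\,p/\ell)$.
\end{theorem}
\begin{proof}
We take union bounds over the at most $\ell^{k'}$ possible lists $J$.

First consider the positions of the nonzeros. The number of nonzeros in a row is
binomial with mean $sn/\ell\ge32\log\ell$. A given column misses a fixed $J$ with
probability at most $(1-k'/\ell)^s$; for the block construction this is the
arithmetic-geometric mean inequality. So the number of columns that meet $J$ is
binomial with mean at least
$n(1-e^{-sk'/\ell})\ge nk'/(2\kappa)\ge16k'\log\ell$. By \eqref{eq:chernoff},
except with probability $2/\ell$, every row has at most $2sn/\ell$ nonzeros and,
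whichever $J$ is selected,
\begin{equation}\label{eq:p}
p\ge\frac{nk'}{4\kappa}\ge8k'\log\ell\ge2k .
\end{equation}

Fix such positions, and fix a list $J$ for which $\rank(\tilde A_1)\ge k$. Then
$\tilde A_1$ and $D$ are fixed, and the signs are still independent. Stack the
columns $\sum_j\Omega_{ij}D^{-1}Ae_j$, $i\in J$, of $D^{-1}B_{:,J}$ into one
vector $Lg$. Here $g$ holds the signs in the rows $J$, and $L$ is block diagonal
with $k'$ blocks. Each block has at most $2sn/\ell$ columns, which are columns of
$D^{-1}\tilde A_1/\sqrt s$. By Lemma \ref{lem:one}, its squared Frobenius norm is
at most $v=2f^2kn/\ell$. Thus $\|L\|_F^2\le k'v$ and $\|L\|_2^2\le v$. Apply
\eqref{eq:hkz} with $t=2k'\log\ell$. Except with probability $1/\ell$, we obtain
$\|D^{-1}B_{:,J}\|_F^2\le8k'v\log\ell$ for all these lists at once.

If $\Omega$ is also an $\epsilon$-embedding, the selected list is one of them,
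and \eqref{eq:p} gives
\[
\|D^{-1}B_1\|_2^2\le\frac{16f^2k\,nk'\log\ell}{\ell}
\le\frac{64\,\kappa\log\ell}{\ell}\,f^2kp\le\omega_0\,\tilde q .
\]
This is \eqref{eq:only} with $\omega_0$ in place of $\omega^*$, so
\eqref{eq:result} follows. Finally, if $\kappa=k'$, then $\omega_0\le16p/\ell$ by
\eqref{eq:p}. Otherwise $\omega_0=128\log(\ell)/s$, which is at most
$128p/(c\ell)$ when $sp\ge c\,\ell\log\ell$.
\end{proof}

The assumption on $n$ says that $A$ is wide, and it holds whenever
$n\ge32\,\ell\log\ell$. Outside the range $sp\ge c\,\ell\log\ell$, the bounds
with $\omega^*$ and with $\omega_0$ remain valid. We do not claim the order
$\sqrt s\,p/\ell$ there, and Remark \ref{rem:false} shows that it can fail.

\section{Conclusion}

The strong rank-revealing bounds for SE-QRCS follow from the single inequality
$\|D^{-1}A\|_2\le\rho$ for the completed pivot matrix $D$. Its proof uses only
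the sRRQR stopping criterion, the lower embedding bound, and the relation
$B_1=\tilde A_1\Om_{11}$. Beyond the embedding property, the distribution of the
sketch matters only for estimating $\|D^{-1}B_1\|_2$. We leave open whether the
logarithm in Theorem \ref{thm:omega} can be removed.

\end{document}
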